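# The Price of Unused Actions in Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate linear programming is often applied to queueing networks with polynomial basis functions. We ask how high the degree must be, and find that the function being approximated does not determine the answer. What matters is how quickly the worst policy allowed by the constraints can fill the network. For discount factors $\alpha$ near one, the error at degree $k$ is at most $C\alpha^{\eta k}/(1-\alpha)$ in every stabilizable network, for positive constants $C$ and $\eta$. If servers may idle, it is at least $\eta\alpha^{Ck}$, unless a policy that observes only which queues are empty is average-cost optimal. For a single controlled queue, the degree needed is of order $1$, $(1-\alpha)^{-1/2}$ or $(1-\alpha)^{-1}$ according as the slowest service rate is above, at or below the arrival rate, even if that rate is never used. In a Rybko–Stolyar network with overtime, the rate of convergence jumps at the boundary of global stability.

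## 1 Introduction

The cost-to-go function of a large stochastic control problem can rarely be tabulated. Approximate linear programming, proposed by Schweitzer and Seidmann [16], looks instead for a combination of basis functions that satisfies Bellman's inequalities and is as large as possible. De Farias and Van Roy [5] bounded its error by a multiple of the best weighted uniform error attainable with the basis, and applied the method to queueing networks using quadratic and cubic polynomials.

Their bound requires a Lyapunov function whose drift is controlled under *every* action, including actions that no sensible policy takes. Such actions do not affect the cost-to-go function, so their presence in the bound could be an artifact of the proof. This suggests a question: if an action is added that leaves the cost-to-go function unchanged, can the degree needed to approximate that function go up?

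We show that it can go up by a factor of order $1/(1-\alpha)$. Our contributions are the following.

- We prove that the error decays at least as fast as $e^{-\eta\kappa k}$, where $\kappa$ is the exponential growth rate available to a Lyapunov function. One can always take $\kappa=1-\alpha$. The loss of the greedy policy also decays exponentially, for any fixed geometric state-relevance weights.

- We prove a lower bound of the same form, in which $\kappa$ measures how hard it is for the allowed policies to reach distant states. The maximum over all actions in the Lyapunov condition of [5] therefore reflects a real limitation of the method.

- We match the two bounds, up to constant factors in the exponent, for networks with idling, for the controlled queue of [5], and for a Rybko–Stolyar network with overtime on both sides of its global stability threshold. The best polynomial approximation always converges at a rate independent of $\alpha$. The linear program can be worse, in its own norm, by a factor exponential in $1/(1-\alpha)$.

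The closest rate results concern compact continuous state spaces. Korda, Henrion and Jones [8] obtain polynomial subsolutions with error $O(1/k)$ when the value function has a Lipschitz gradient, and deduce a rate for the sum-of-squares hierarchy. Algebraic rates for related programs appear in [11, 15]. For queueing networks, bounds from quadratic and richer test functions are developed in [2, 12, 19]. Petrik and Zilberstein [13] and Desai, Farias and Moallemi [6] observe that a few constraints can spoil the approximation and propose relaxing them, while Li et al. [9] adapt the state-relevance weights. We know of no earlier work that gives matching upper and lower rates in the degree, or identifies their dependence on the discount factor.

Section 2 describes the model. Section 3 shows that the cost-to-go function can be flattened outside a ball at little cost, and bounds the loss of greedy policies. Section 4 contains the two general bounds, and Section 5 evaluates them. Section 6 discusses limitations. All lemmas are proved in the appendix.

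## 2 Queueing Networks and Linear Programming

There are $d$ queues with unbounded buffers. The state is $x\in\mathbb N^d$, where $\mathbb N=\{0,1,\dots\}$. We write $|x|=\sum_i x_i$, and $e_i$ for the $i$th unit vector.

An action is a vector of service probabilities from a finite set $\mathcal A\subset[0,1]^d$, and has a cost $m(a)\ge0$. Setting a coordinate of an action to zero gives another action of no greater cost. Action $a$ is *available* at $x$ if $a_i=0$ whenever $x_i=0$.

At most one event occurs per step. A job arrives at queue $i$ with probability $\lambda_i$, and a job completes service there with probability $a_i$, where $\sum_i(\lambda_i+a_i)\le1$. A completed job moves to queue $j$ with probability $Q_{ij}$ and otherwise leaves. We assume that $Q$ has spectral radius less than one and that the traffic vector $\nu=(I-Q')^{-1}\lambda$ satisfies the *load condition*: $0<\nu<\bar a$ componentwise, for some $\bar a$ in the convex hull of $\mathcal A$.

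The cost per step is $g_a(x)=|x|+m(a)$. Let $J^*$ be the optimal cost-to-go function for discount factor $\alpha$, let $P_a$ be the transition operator, and put
$$\gamma=1-\alpha,\qquad R_aJ=g_a+\alpha P_aJ-J .$$
Then $R_aJ^*\ge0$, with equality exactly for optimal actions. We write $\tau_x$ for the hitting time of $x$.

For $F\subset\{1,\dots,d\}$, the *face* $\mathcal S_F$ consists of the states whose set of nonempty queues is $F$. A *menu* assigns to each face a set of available actions, and we write $\mathcal B_x$ for the set that applies at $x$. We require $\mathcal B_x$ to contain an optimal action for every $x$ and $\alpha$. **All menus therefore have the same cost-to-go function.** The *full menu* contains every available action, so it permits idling. We denote by $u^*$ an optimal policy within the menu.

A function $J$ is *feasible* if $R_aJ(x)\ge0$ for all $x$ and all $a\in\mathcal B_x$. As in [5], we use the state-relevance weights $c(x)=(1-\xi)^d\xi^{|x|}$, with $0<\xi<1$. The *approximate LP* of degree $k$ maximizes $c'J$ over feasible polynomials of degree at most $k$. Iterating the constraints along $u^*$ shows that a feasible polynomial satisfies $J\le J^*$. The error of the approximate LP is thus
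$$\mathcal E_k=\min\{\|J^*-J\|_{1,c}: J\text{ feasible},\ \deg J\le k\},$$
where $\|f\|_{1,c}=\sum_xc(x)|f(x)|$. The minimum is attained because the feasible polynomials form a closed set containing $0$. Since $c'J^*$ is of order $1/\gamma$, the relative error is of order $\gamma\mathcal E_k$.

Throughout, $C$ and $\eta$ denote large and small positive constants that may change from line to line. They may depend on the network, the menu, $\xi$ and the constant $M$ of Section 4, but never on $\alpha$, $k$ or $x$. All results are for $\alpha\in[\alpha_0,1)$, where $\alpha_0<1$ is such a constant.

## 3 Flattening the Cost-to-Go Function

We need estimates on $J^*$ that are uniform in $\alpha$. They come from the ability to add or remove one job while leaving the others in place. Estimates of this type are familiar for average-cost problems [10, 17].

**Lemma 3.1.** *For each $x$ and $j$, there are policies that move the state from $x$ to $x+e_j$ and from $x+e_j$ to $x$. Under each, $x_t\ge x$, and the duration $\tau$ satisfies $\mathrm E\sum_{t<\tau}(1+|x_t-x|)\le C$.*

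Define
$$\ell(x)=\min\{1+|x|,1/\gamma\},\qquad D(x)=|x|-\gamma J^*(x),\qquad h=J^*-\inf J^*+1 .$$
With this notation,
$$R_aJ^*=m(a)+D+\alpha(P_ah-h).\tag{1}$$

**Lemma 3.2.** *We have $\gamma J^*(0)\le C$ and*

*(a) $\eta\ell(x)-C\le D(x)\le\ell(x)$;*

*(b) $|J^*(x+e_j)-J^*(x)|\le C\ell(x)$;*

*(c) $\eta(1+|x|)\ell(x)\le h(x)\le C(1+|x|)\ell(x)$.*

The next lemma modifies $J^*$ so that it is constant outside a ball of radius $O(s)$. The resulting violation of the constraints is exponentially small in $s$, uniformly in $\alpha$.

**Lemma 3.3.** *There is a constant $\delta>0$ such that, for each $s\ge1$, some function $W_s\ge0$ has the following properties.*

*(a) $c'W_s\le Ce^{-\delta s}$.*

*(b) $\alpha P_aW_s-W_s\le(R_aJ^*-1)^++Ce^{-\delta s}$ for every available action.*

*(c) $J^*-W_s$ equals a constant plus a function $f$ with $|f|\le s^2$. If $|x|>Cs$, then $f(x)=0$ and $W_s(x)\ge1$.*

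One consequence is that a small error gives a good policy, with no need to match $c$ to the states that the policy visits. A policy $u$ is *greedy* for $J$ if $u(x)$ minimizes $R_aJ(x)$ over $\mathcal B_x$. Its cost-to-go function is $J_u$.

**Theorem 3.1.** *If $J\le J^*$ and $u$ is greedy for $J$, then*
$$\|J_u-J^*\|_{1,c}\le C\gamma^{-3}\|J^*-J\|_{1,c}^{\eta}.$$

**Proof:** Put $Z=J^*-J$ and $\epsilon=c'Z$. We have
$$R_aJ-R_aJ^*=Z-\alpha P_aZ.\tag{2}$$
Since $R_uJ\le R_{u^*}J\le Z$, it follows that $R_uJ^*(x)\le P_uZ(x)\le C\epsilon\xi^{-|x|}$. Also $R_uJ^*\le C/\gamma$, by (1) and Lemma 3.2. With $x_0$ distributed according to $c$,
$$\|J_u-J^*\|_{1,c}=\mathrm E\sum_t\alpha^tR_uJ^*(x_t)\le C/\gamma^2,$$
so we may assume that $\epsilon$ is small and positive.

Take $s=\eta\log(1/\epsilon)$, with $\eta$ small enough that $R_uJ^*\le\sqrt\epsilon$ on the ball $|x|\le Cs$ of Lemma 3.3(c). Let $\tau$ be the first time that the state is outside this ball. Lemma 3.3 and optional stopping give
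$$\mathrm E\alpha^\tau\le c'W_s+Ce^{-\delta s}/\gamma\le Ce^{-\delta s}/\gamma .$$
Splitting the sum at $\tau$ bounds the loss by $\sqrt\epsilon/\gamma+Ce^{-\delta s}/\gamma^3$. □

## 4 Error Bounds for the Approximate LP

In this section $\kappa\in(0,1]$ may depend on $\alpha$, whereas $M$ is a positive integer that does not. Each definition below remains satisfied if $M$ is increased.

### 4.1 An Upper Bound

Following [5], let $HU(x)=\max_{a\in\mathcal B_x}P_aU(x)$. Our polynomial substitute for $e^{\kappa|x|}$ is
$$V_{k,\kappa}(x)=(1+\kappa|x|/k)^k .$$
It is at most $e^{\kappa|x|}$, and it grows by a factor of at most $e^\kappa$ in one step.

**Definition 4.1 (Lyapunov rate).** *The menu has Lyapunov rate $\kappa$ if, for every $k\ge M$, some polynomial $U$ of degree at most $k+1$ satisfies*
$$U-\alpha HU\ge\gamma V_{k,\kappa/M},\qquad c'U\le M.$$

**Theorem 4.1.** *If the menu has Lyapunov rate $\kappa$, then*
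$$\mathcal E_k\le C\gamma^{-1}e^{-\eta\kappa k}.$$
*A greedy policy for a solution of the approximate LP satisfies $\|J_u-J^*\|_{1,c}\le C\gamma^{-4}e^{-\eta\kappa k}$.*

We restore feasibility by subtracting a Lyapunov function, which is the device of [5]. Applied directly, it would require a uniform approximation of $J^*$ throughout the region $|x|\le1/\kappa$. We apply it to the flattened function instead, using the following lemma.

**Lemma 4.1.** *Let $f:\mathbb N^d\to\mathbb R$ have finite support, and let $k\ge1$ and $0<\kappa\le1$. Some polynomial $p$ of degree at most $k$ satisfies, on all of $\mathbb N^d$,*
$$|f-p|\le3e^{-\kappa k/130}\,V_{k,\kappa}\sum_y2^{|y|}|f(y)| .$$

**Proof of Theorem 4.1:** Since $0$ is feasible, $\mathcal E_k\le c'J^*\le C/\gamma$. We may therefore assume that $\kappa k$ is large. Put $V=V_{k,\kappa/M}$, increasing $M$ if necessary so that $e^{1/M}\xi<1$. Then $c'V\le C$.

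The function $f$ of Lemma 3.3 has $\sum_y2^{|y|}|f(y)|\le e^{Cs}$. Take $s$ to be a sufficiently small constant multiple of $\kappa k$. Lemma 4.1 gives a polynomial $p$ of degree at most $k$ with
$$|J^*-W_s-p|\le\epsilon V,\qquad\epsilon=3e^{-\kappa k/(260M)}.\tag{3}$$
By Lemma 3.3(b) and the inequality $P_aV\le3V$, we have $R_ap\ge-Ce^{-\delta s}-4\epsilon V$. Hence
$$J=p-(4\epsilon U+Ce^{-\delta s})/\gamma$$
is feasible, and
$$\mathcal E_{k+1}\le c'(J^*-J)\le c'W_s+\epsilon c'V+(4\epsilon M+Ce^{-\delta s})/\gamma\le C\gamma^{-1}e^{-\eta\kappa k}.$$
The statement about policies follows from Theorem 3.1. □

Inequality (3) does not involve the menu. Taking $\kappa=1$ in it shows that, in every network,
$$\min_{\deg p\le k}\|J^*-p\|_{1,c}\le Ce^{-\eta k}.\tag{4}$$
Any slower convergence of $\mathcal E_k$ is therefore caused by the constraints.

### 4.2 A Lower Bound

Our lower bound applies when the optimal action changes within a face, as it does at a threshold or a switching curve.

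**Definition 4.2 (Switching).** *A face is switching if every action $a$ available on it has $R_aJ^*(x)\ge1/M$ at some state $x$ of the face with $|x|\le M$.*

**Definition 4.3 (Reachability).** *A face is reachable at rate $\kappa$ if, for each of its states $x$, some possibly history-dependent policy within the menu satisfies*
$$\mathrm E_0\big[\alpha^{\tau_x};\ \tau_x\le(2+|x|)^M\big]\ge(2+|x|)^{-M}e^{-M\kappa|x|}.$$

Call the problem *regenerative* if every $\lambda_i$ is positive and $u^*$ can be chosen with $u^*(x)\ne0$ for all $x\ne0$.

**Theorem 4.2.** *Suppose that some face is switching, and that either it is reachable at rate $\kappa$ or $\kappa=1$. Then*
$$\mathcal E_k\ge e^{-C(1+\kappa k)}.$$
*If the problem is also regenerative, every feasible polynomial $J$ of degree at most $k$ satisfies*
$$J^*(0)-J(0)\ge\gamma^{-1}e^{-C(1+\kappa k)}.$$

The second bound matches Theorem 4.1 in the prefactor as well. It holds for all feasible polynomials, so no choice of state-relevance weights avoids it.

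The proof uses the fact that, on a face, the residual $R_aJ$ of a fixed action is a polynomial. If $J$ is accurate, this polynomial is tiny wherever $a$ is optimal, and it is bounded away from zero at some state where $a$ is not. Reachability limits how fast it can grow. The following inequality of Remez type shows that these requirements conflict.

**Lemma 4.2.** *For all positive integers $d,K$ and all $\vartheta\in(0,1]$, there are positive integers $K_1,\dots,K_d,K'$ with the following property. Let $0<\kappa\le1$, let $\sigma\ge1+\kappa k$ be an integer, and let $f$ be a polynomial of degree at most $k$ with*
$$|f(y)|\le e^{K\sigma}(1+|y|)^Ke^{K\kappa|y|}\qquad(y\in\mathbb N^d).$$
*If $|f|\le e^{-K'\sigma}$ on at least a fraction $\vartheta$ of the box $\prod_i\{K_i\sigma+1,\dots,2K_i\sigma\}$, then $|f|\le e^{-K\sigma}$ on $\{0,\dots,K\}^d$.*

**Proof of Theorem 4.2:** We may take $k\ge1$. Let $J$ be a feasible polynomial of degree at most $k$, and put $Z=J^*-J\ge0$. Set $\epsilon=c'Z$ for the first claim and $\epsilon=\gamma Z(0)$ for the second. We may assume that $\epsilon\le1$. We first show that
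$$|R_aJ(x)-R_aJ^*(x)|\le\epsilon C^{1+|x|},\tag{5}$$
$$\gamma|J(0)|\le C,\qquad J(x)-J(0)\le C(1+|x|)^2.\tag{6}$$
For the first claim, these follow from (2), Lemma 3.2 and $Z(x)\le\epsilon/c(x)$.

For the second claim, consider the chain under $u^*$. By (1) and Lemma 3.2(a), $h$ has drift at most $-1$ outside a fixed finite set. Some job is in service at every nonzero state, so the system can empty from $x$ in at most $d|x|$ steps, each of probability at least $\eta$. Foster's criterion gives $\mathrm E_x\tau_0\le C(1+|x|)^2$. An excursion from $0$ visits $x$ with probability at least $(\min_i\lambda_i)^{|x|}$, so $\mathrm E_0\tau_x\le C^{1+|x|}$.

Feasibility and (2) give $Z\ge\alpha P_{u^*}Z$. This implies $Z(x)\le C^{|x|}Z(0)$. It also implies $Z(x)\ge\mathrm E_x[\alpha^{\tau_y}]Z(y)$, and so $Z(y)-Z(x)\le\gamma Z(y)\mathrm E_x\tau_y$. Consequently
$$\gamma Z(x)\le\epsilon C^{|x|},\qquad-C\epsilon(1+|x|)^2\le Z(x)-Z(0)\le\epsilon C^{1+|x|},$$
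and (5) and (6) follow.

Next we bound the residuals on the switching face $\mathcal S_F$. Suppose that it is reachable at rate $\kappa$, and fix $x\in\mathcal S_F$. Put $T=(2+|x|)^M$, and let $\beta$ be the expectation in Definition 4.3. The function $\bar J=J-J(0)$ satisfies $\bar J\le g_a+C+\alpha P_a\bar J$ for every action in the menu. Iterate this inequality from $0$ under the policy of Definition 4.3, stopping at $\min\{\tau_x,T\}$. Since $|x_t|\le T$ throughout, (6) gives $0\le CT^2+\beta\bar J(x)$. Using (6) again at the successors of $x$, we obtain
$$0\le R_aJ(x)\le C(1+|x|)^Ce^{C\kappa|x|}\qquad(x\in\mathcal S_F,\ a\in\mathcal B_x).\tag{7}$$
If $\kappa=1$, then (7) follows directly from (5), (1) and Lemma 3.2.

For an action $a$ in the menu on $\mathcal S_F$, define $f_a(y)=R_aJ(y+\sum_{i\in F}e_i)$ for $y\in\mathbb N^F$. This is a polynomial of degree at most $k$. Apply Lemma 4.2 with $\vartheta=1/|\mathcal A|$ and $\sigma=\lceil1+\kappa k\rceil$. Choose $K\ge2M$ large enough that (7) supplies the growth hypothesis.

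Some action $a$ in the menu is optimal on at least a fraction $\vartheta$ of the box. At those points $|f_a|\le\epsilon e^{C\sigma}$, by (5). Suppose that $\epsilon\le e^{-C'\sigma}$ for a sufficiently large constant $C'$. The lemma then gives $R_aJ(x)\le e^{-2M}$ for all $x\in\mathcal S_F$ with $|x|\le M$. By (5), $R_aJ^*(x)<1/M$ at all these states, contrary to Definition 4.2. Hence $\epsilon>e^{-C'\sigma}$. □

## 5 On the Choice of Actions

We now determine $\kappa$ in three settings. Two lemmas help to verify the hypotheses. Average costs refer to an initially empty system.

**Lemma 5.1.** *(a) If no policy that is constant on each face minimizes the long-run average cost, then for each $\alpha$ some face is switching.*

*(b) Suppose that jobs served at queue $i$ leave the network, and that the load condition holds without the actions that use the fastest rate of queue $i$. If those actions are costly enough, then $\mathcal S_{\{i\}}$ is switching.*

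The second lemma converts a piecewise linear Lyapunov function, of the kind used to prove global stability [4, 7], into a polynomial one.

**Lemma 5.2.** *Let $L$ be the maximum of finitely many linear forms $L_j$ with nonnegative coefficients, and let $0<\epsilon<1$. Suppose that $L(x)\ge\epsilon|x|$, and that $P_aL_j(x)\le L_j(x)-\epsilon$ whenever $x\neq0$, $a\in\mathcal B_x$ and $L_j(x)\ge(1-\epsilon)L(x)$. Then the menu has Lyapunov rate $1$.*

### 5.1 Networks with Idling

**Theorem 5.1.** *For every network and menu, $\mathcal E_k\le C\alpha^{\eta k}/(1-\alpha)$. Suppose that the menu is full and that no policy constant on each face minimizes the average cost. Then $\mathcal E_k\ge\eta\alpha^{Ck}$. In the regenerative case, this improves to $\mathcal E_k\ge\eta\alpha^{Ck}/(1-\alpha)$.*

**Proof:** Since $\alpha e^{\gamma/2}\le1-\gamma/2$, the polynomial $U=2V_{k,\gamma/2}$ satisfies $U-\alpha HU\ge\gamma V_{k,\gamma/2}$. Also $c'U\le C$. Thus every menu has Lyapunov rate $\gamma$, and Theorem 4.1 applies.

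With the full menu, Lemma 3.1 lets us add jobs one at a time, so that $\mathrm E_0\tau_x\le C|x|$. By Markov's inequality, every face is reachable at rate $\gamma$. Now apply Lemma 5.1(a) and Theorem 4.2. □

Under the hypotheses of the lower bound, the error at degree $k=\lfloor1/\gamma\rfloor$ is still at least a constant. By (4), the same basis contains a function with error at most $Ce^{-\eta/\gamma}$.

### 5.2 A Controlled Queue

Consider one queue with arrival probability $\lambda$ and service rates $0<q_1<\dots<q_n$, where $q_n>\lambda$. The cost $m$ is nondecreasing, with $m(0)=m(q_1)$. Value iteration shows that $J^*$ is nondecreasing, so rate $0$ is never better than $q_1$. We take the menu consisting of the positive rates whenever $x>0$.

**Theorem 5.2.** *Suppose that no constant service rate minimizes the average cost. Then*
$$\eta e^{-C\kappa k}\le(1-\alpha)\mathcal E_k\le Ce^{-\eta\kappa k},\qquad
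\kappa=\begin{cases}1,&q_1>\lambda,\\ \sqrt{1-\alpha},&q_1=\lambda,\\ 1-\alpha,&q_1<\lambda.\end{cases}$$

**Proof:** The problem is regenerative, and the face $\{x>0\}$ is switching by Lemma 5.1(a). It remains to verify the Lyapunov rate and reachability.

If $q_1>\lambda$, Lemma 5.2 applies with $L(x)=x$, and reachability is not needed. If $q_1<\lambda$, serving at rate $q_1$ gives $\mathrm E_0\tau_x\le Cx$, and we argue as in Theorem 5.1.

Suppose that $q_1=\lambda$. Put $b=\sqrt{\gamma/6}$, $V=V_{k,b}$ and $G(x)=V(x)-bx$, with $k\ge2$. Since $V\ge(1+bx/2)^2\ge2bx$, we have $G\ge V/2$. Moreover $G'\ge0$, $G'(0)=0$ and $G''\le b^2V$. The drift of the queue is nonpositive at every $x>0$, so Taylor's formula gives $HG\le G+\frac32b^2V$. Hence $G-\alpha HG\ge\gamma V/4$, and $U=4G$ establishes Lyapunov rate $\sqrt\gamma$.

For reachability, serve at rate $q_1$ and put $j=\min\{x,\lceil\gamma^{-1/2}\rceil\}$. The queue dominates a symmetric random walk, so it gains $j$ jobs within $j^2$ steps with probability at least $\eta$. Also $\alpha^{j^2}\ge\eta$. Repeating this $\lceil x/j\rceil\le1+\sqrt\gamma x$ times gives
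$$\mathrm E_0[\alpha^{\tau_x};\tau_x\le2x^2]\ge\eta e^{-C\sqrt\gamma x}.\qquad\square$$

The degree needed for a small relative error $\epsilon$ is therefore of order $\kappa^{-1}\log(1/\epsilon)$. Suppose that $q_1>\lambda$, and add a slower rate with the same cost as $q_1$. The new rate is never needed, and $J^*$, the basis and the weights are unchanged. Yet the required degree is multiplied by a factor of order $(1-\alpha)^{-1/2}$ if the new rate equals $\lambda$, and of order $(1-\alpha)^{-1}$ if it is smaller.

The example of [5, Section 6.1], with its buffer limit removed, is in the critical case. It has $\lambda=0.2$, rates $0.2,0.4,0.6,0.8$ and $m(q)=60q^3$. The four constant rates have average costs $\infty$, $3.16$, $5.14$ and about $8.37$. Using rate $0.2$ at $x=1$ and rate $0.4$ above it costs $44/15<3.16$. The hypothesis of Theorem 5.2 thus holds, and $\kappa=\sqrt{1-\alpha}$.

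### 5.3 A Network without Idling

Slow convergence can occur even if servers must work whenever they can. Consider the symmetric network of Rybko and Stolyar [14], which has the layout used in [5, Section 6.2]. Jobs arrive with probability $\lambda$ on each of the routes $1\to2$ and $3\to4$. Server I attends queues 1 and 4, and server II attends queues 2 and 3. Queues 1 and 3 are served at rate $\mu_1$, and queues 2 and 4 at rate $\mu_2$, where
$$\rho=\lambda/\mu_1+\lambda/\mu_2<1.$$
These services are free. We add an overtime option that serves queue 2 at a higher rate, priced so that Lemma 5.1(b) applies.

Completing a service never increases $J^*$. This follows by value iteration, since the system that is one service ahead can copy the other's action, omitting service at a queue that it has emptied. The nonidling actions therefore form a menu.

**Theorem 5.3.** *For the nonidling menu,*
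$$\eta e^{-C\kappa k}\le\mathcal E_k\le\frac{Ce^{-\eta\kappa k}}{1-\alpha},\qquad
\kappa=\begin{cases}1,&2\lambda<\mu_2,\\ 1-\alpha,&2\lambda>\mu_2.\end{cases}$$

The second case uses the instability discovered in [14], in the following form.

**Lemma 5.3.** *If $2\lambda>\mu_2$, then for every $N\ge1$ some nonidling policy leads from $0$ to $Ne_2$ within $CN$ steps with probability at least $(2+N)^{-C}$.*

**Proof of Theorem 5.3:** The face $\mathcal S_{\{2\}}$ is switching. If $2\lambda>\mu_2$, Lemma 5.3 shows that it is reachable at rate $\gamma$, and Theorems 4.2 and 5.1 apply.

If $2\lambda<\mu_2$, choose $b$ with $\max\{1/2,\lambda/\mu_1\}<b<1-\lambda/\mu_2$, and put
$$L_1=bx_1+(1-b)(x_3+x_4),\qquad L_2=bx_3+(1-b)(x_1+x_2).$$
When server I is busy, the drift of $L_1$ is $\lambda-b\mu_1$ or $\lambda-(1-b)\mu_2$, and both are negative. When it is idle, $x_1=x_4=0$, so $L_1\le\frac{1-b}{b}L_2$. The symmetric statements hold for $L_2$, whose drift overtime only lowers. Lemma 5.2 and Theorems 4.1 and 4.2 complete the proof. □

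## 6 Closing Remarks and Open Issues

Removing dominated actions does not change the solution of the exact linear program. In the approximate LP, it can reduce the required degree by a factor of the order of the horizon. Structural knowledge about optimal policies, such as the optimality of nonidling, is therefore worth building into the constraints.

Our constants depend on the dimension and the load, and we have not tracked this dependence. The lower bounds concern the approximation of $J^*$ and do not exclude a good greedy policy. They use constraints at distant states, so they do not cover small buffers, sampled constraints or the relaxations of [6, 13].

Two questions remain. Does every menu under which all policies have stable fluid limits have Lyapunov rate $1$? Can rates other than $1$, $\sqrt{1-\alpha}$ and $1-\alpha$ occur, for instance at $2\lambda=\mu_2$ in Section 5.3?

## A Proofs

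**Proof of Lemma 3.1:** An action available at $y$ is available at $x+y$, so it suffices to treat $x=0$. We use the quadratic drift argument of [18].

The mean increment under $a$ is $v(a)=(I-Q')(\nu-a)$. The convex hull of $\mathcal A$ contains the box $[0,\bar a]$, which is a neighborhood of $\nu$. It therefore contains a point where $v=-\eta(1,\dots,1)$. Hence, for each $y$, some $a\in\mathcal A$ has $y'v(a)\le-\eta|y|$. If $y_i=0$, the coefficient of $a_i$ in $y'v(a)$ is $(Qy)_i\ge0$, so we may take $a$ to be available at $y$. Under these actions, $\sum_iy_i^2$ has drift at most $C-2\eta|y|$. The state thus enters a fixed finite set with finite expected total of $1+|x_t|$.

Since $\nu>0$ and every job can leave, any state can be reached from any other with positive probability by moving one job at a time. On each entry to the finite set, attempt a fixed path to the target. After a failure, return to the set as above. The number of attempts has a geometric tail, and each attempt has bounded expected cost. □

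**Proof of Lemma 3.2:** Moving from $0$ to $e_1$ and back gives $J^*(0)\le C+\alpha J^*(0)$, which is the first claim. Since $|x_t|\ge\max\{0,|x|-t\}$, we have $D(x)\le\min\{|x|,1/\gamma\}\le\ell(x)$.

Let $\{y,z\}=\{x,x+e_j\}$. Move from $y$ to $z$ as in Lemma 3.1, and put $T=\mathrm E\sum_{t<\tau}\alpha^t$. Then $1\le T\le T_0$ for a constant $T_0$, and $J^*(y)\le C+T|x|+(1-\gamma T)J^*(z)$. Hence
$$J^*(y)-J^*(z)\le C+TD(z).\tag{8}$$
This proves (b). Taking $z=x$ in (8) gives, for $\alpha$ near one,
$$D(x+e_j)\ge(1-\gamma T)D(x)+\tfrac12\ge\min\{D(x)+\tfrac14,\ 1/(4\gamma T_0)\}.$$
As $D(0)\ge-C$, induction proves (a).

Let $\underline J=\inf J^*$ and $t=\lfloor|x|/2\rfloor$. Each of the first $t$ steps costs at least $|x|/2$, so
$$J^*(x)-\underline J\ge(|x|/2-\gamma\underline J)(1-\alpha^t)/\gamma .$$
Since $\gamma\underline J\le C$, this gives the lower bound in (c) for $|x|\ge C$. For the remaining states, use $h\ge1$. It also shows that $\underline J$ is attained at a state with $|x|\le C$. Summing (b) along a path from that state through $0$ to $x$ gives the upper bound. □

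**Proof of Lemma 3.3:** Put $\psi(t)=\sqrt t+\gamma t$. By Lemma 3.2(c),
$$\eta(1+|x|)\le\psi(h(x))\le C(1+|x|).\tag{9}$$
For a small constant $\delta$, define
$$w(t)=\min\{1,e^{\delta(\psi(t)-s)}\},\qquad W_s(x)=\int_0^{h(x)}w(t)\,dt,\qquad w_x=w(h(x)).$$
Then $W_s(x)\le h(x)w_x\le C(1+|x|)^2e^{C\delta|x|}e^{-\delta s}$. This gives (a) once $e^{C\delta}\xi<1$.

Let $y$ be a possible successor of $x$. By Lemma 3.2, $|h(y)-h(x)|\le C\ell(x)$, and $\psi'\le C/\ell(x)$ between $h(x)$ and $h(y)$. Thus $|w(t)-w_x|\le C\delta w_x$ on that interval, and
$$W_s(y)-W_s(x)\le w_x\big(h(y)-h(x)+C\delta\ell(x)\big).$$
Take expectations and use (1) and Lemma 3.2(a). For $\delta$ small enough,
$$\alpha P_aW_s-W_s\le w_x(R_aJ^*-D+C\delta\ell)\le(R_aJ^*-1)^++w_x(C-\eta\ell).$$
For $\alpha$ near one, the last term is positive only if $|x|\le C$, and there $w_x\le Ce^{-\delta s}$. This proves (b).

For (c), take $f(x)=-\int_{h(x)}^\infty(1-w(t))\,dt$. The integrand vanishes when $\psi(t)\ge s$, and in particular when $t\ge s^2$, so $|f|\le s^2$. If $|x|>Cs$, then (9) gives $w=1$ on $[h(x)-1,\infty)$. Hence $f(x)=0$ and $W_s(x)\ge1$. □

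**Proof of Lemma 4.1:** The indicator of $x=y$ is the average of $z^xz^{-y}$ over the torus $|z_1|=\dots=|z_d|=1/2$, where $z^x=\prod_iz_i^{x_i}$. Put $\varrho=e^{-\kappa/130}$ and $V=V_{k,\kappa}$. It suffices to find polynomials $p_z$ of degree at most $k$, depending continuously on $z$, with $|z^x-p_z(x)|\le3\varrho^kV(x)$. We then average, sum against $f(y)$ and take real parts. The construction combines a generating function of Meixner type with a summation method going back to Babenko [1].

Let $\theta=\sqrt{1+\kappa/20}$. The map
$$\zeta(w)=\frac{\theta(1+\theta w)}{\theta+w}=1+\frac{(\theta^2-1)w}{\theta+w}$$
sends the unit disc onto the disc of radius $\theta$. The preimage of $z_i$ is $w_i=\theta(z_i-1)/(\theta^2-z_i)$, and
$$1-|w_i|^2=\frac{(\theta^2-1)(\theta^2-1/4)}{|\theta^2-z_i|^2}\ge\frac\kappa{65}.$$
Thus $|w_i|\le\varrho$. Write
$$G_x(t)=\prod_i\zeta(tw_i/\varrho)^{x_i}=\sum_{n\ge0}b_n(x)t^n .$$
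Because $\zeta(0)=1$, the coefficient $b_n$ is a polynomial in $x$ of degree at most $n$. Also $G_x(\varrho)=z^x$, and $|G_x|\le\theta^{|x|}$ on the closed unit disc. Define
$$p_z=\sum_{n\le k}(\varrho^n-\varrho^{2k+2-n})b_n .$$
Then
$$z^x-p_z(x)=\varrho^{k+1}\sum_{n\ge0}\varrho^{|n-k-1|}b_n(x).$$
The last sum is the Poisson integral, at the point $\varrho$, of the function $t^{-k-1}G_x(t)$ on the unit circle. Its modulus is therefore at most $\theta^{|x|}$.

Put $v=\kappa|x|/k$. If $v\le3$, then $\theta^{|x|}\le e^{vk/40}\le(1+v)^k=V(x)$, as required.

If $v>3$, consider the circle $|t|=r=2/(1+v)$. There $|G_x|\le(1+\kappa r/10)^{|x|}\le e^{k/5}$. Cauchy's estimate gives
$$|p_z(x)|\le2e^{k/5}r^{-k}=2(e^{1/5}/2)^kV(x)\le2\varrho^kV(x).$$
Since also $|z^x|\le1\le\varrho^kV(x)$, the proof is complete. □

**Proof of Lemma 4.2:** We first prove an extrapolation inequality. Let $q$ be a univariate polynomial of degree at most $k$. For $\theta>1$, $0<r<1$ and an integer $S\ge1$, we claim that
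$$|q(0)|\le\Big(\frac\theta r\Big)^S\exp\Big(\frac{(k+1)(\theta^2-1)}{1-r}\Big)\Big(\sum_{t\ge S}q(t)^2\theta^{-2t}\Big)^{1/2}.\tag{10}$$
We use the classical duality between polynomials and power series with a multiple zero at $1$; see, for example, [3].

The function $B(z)=\theta(1-z)/(\theta^2-z)$ has modulus one on $|z|=\theta$. Its reciprocal, $\theta^{-1}(1+(\theta^2-1)/(1-z))$, has positive Taylor coefficients. Let $T$ consist of the terms of degree less than $S$ in the expansion of $B^{-k-1}$. Then
$$B(z)^{k+1}T(z)=1+\sum_{t\ge S}a_tz^t$$
is analytic for $|z|<\theta^2$ and vanishes to order $k+1$ at $1$. Hence $q(0)=-\sum_{t\ge S}a_tq(t)$. On $|z|=\theta$, the series is bounded by $T(\theta)\le(\theta/r)^SB(r)^{-k-1}$. Parseval's identity and the Cauchy–Schwarz inequality give (10).

*The case $d=1$.* Here $C$ depends only on $K$ and $\vartheta$. Put $s=K_1\sigma$, $N=\lceil\vartheta s\rceil$ and $\epsilon=e^{-K'\sigma}$, with $K_1$ large enough that $N\ge K+1$. Choose integers $t_1<\dots<t_N$ in $(s,2s]$ at which $|f|\le\epsilon$. Write $f=I+\omega q$, where $\omega(t)=\prod_j(t-t_j)$ and $I$ is the interpolating polynomial of degree less than $N$.

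Since $|\omega'(t_j)|\ge(j-1)!\,(N-j)!$, Lagrange's formula gives
$$(2s)^N\left|\frac{I(t)}{\omega(t)}\right|\le\frac{\epsilon(2s)^N2^{N-1}}{(N-1)!\,\min_j|t-t_j|}\le\frac{\epsilon e^{6s}}{\min_j|t-t_j|}.$$
Fix $y\in\{0,\dots,K\}$. Then $|\omega(y)|\le(2s)^N$, and so $|I(y)|\le\epsilon e^{6s}$.

If $\kappa>\vartheta/(110K)$, then $k\le110K\sigma/\vartheta<N$ for large $K_1$, so $q=0$. Otherwise, put $\theta=e^{K\kappa}$. For $t\ge10s$ we have $|\omega(t)|\ge(4t/5)^N$, and therefore
$$(2s)^N|q(t)|\theta^{-t}\le\frac{e^{K\sigma}4^{-N}(20s)^{K+1}+\epsilon e^{7s}}{t}.$$
Apply (10) to $q(y+\cdot)$ with $S=10s$ and $r=e^{-\vartheta/100}$. We have $\theta^{S+y}r^{-S}\le e^{\vartheta s/5}$ and $(k+1)\kappa\le\sigma$. In both cases, then,
$$|f(y)|\le\epsilon e^{6s}+e^{\vartheta s/5+C\sigma}\big(4^{-\vartheta s}(20s)^{K+1}+\epsilon e^{7s}\big).$$
Choosing first $K_1$ and then $K'$ large makes this at most $e^{-K\sigma}$.

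*Induction on $d$.* Write $y=(\bar y,y_d)$. For $y_d\le K$, the polynomial $f(\cdot,y_d)$ satisfies the growth hypothesis with $3K^2$ in place of $K$. Let $K_1,\dots,K_{d-1},K''$ be the constants for the parameters $(d-1,3K^2,\vartheta/2)$.

For $\bar y$ in the corresponding box, $|\bar y|$ is at most a constant times $\sigma$. Thus $f(\bar y,\cdot)$ satisfies the growth hypothesis with some constant $\hat K\ge\max\{K,K''\}$. Let $K_d,K'$ be the constants for $(1,\hat K,\vartheta/2)$.

For at least a fraction $\vartheta/2$ of the points $\bar y$ in the box, $|f(\bar y,\cdot)|\le e^{-K'\sigma}$ on at least a fraction $\vartheta/2$ of the last interval. At these points, the one-dimensional case gives $|f(\bar y,y_d)|\le e^{-K''\sigma}$ for every $y_d\le K$. The induction hypothesis, applied to each $f(\cdot,y_d)$, finishes the proof. □

**Proof of Lemma 5.1:** (a) We use the vanishing discount argument [17]. Suppose that no $M$ and $\alpha_0$ work. Only finitely many policies are constant on each face. Hence, for one such policy $u$ and along some sequence $\alpha\to1$, we have $R_uJ^*\to0$ pointwise. By Lemma 3.2, we may pass to a subsequence along which $h\to\bar h\ge0$ pointwise and $\gamma J^*$ tends pointwise to a constant $\bar g$.

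Equation (1) becomes $g_u+P_u\bar h-\bar h=\bar g$, so $u$ has average cost at most $\bar g$. The upper Cesàro limit of a nonnegative sequence is at least its upper Abel limit, so every policy has average cost at least $\bar g$. Thus $u$ is optimal, a contradiction.

(b) Put $\Delta_t=J^*(te_i)-J^*((t-1)e_i)$. Up to a term independent of the action, $R_aJ^*(te_i)$ equals $m(a)-\alpha a_i\Delta_t$. Inequality (8), applied with a policy that avoids the fastest rate, bounds $\Delta_1$ above independently of the cost of that rate. If this cost is large, the fastest rate has residual at least $1$ at $e_i$.

Fix such a cost. By Lemma 3.2(c), $\Delta_t$ exceeds any prescribed constant for some bounded $t$, once $\alpha$ is near one. At a suitable such state, every slower rate has residual at least $1$. □

**Proof of Lemma 5.2:** For a small constant $\delta$, put $\Psi(t)=(1+\delta t/k)^{k+1}$ and $G=\sum_j\Psi(L_j)$. Since $\Psi(t)\le e^{2\delta t}$, we have $c'G\le C$. The function $\log\Psi'$ is $\delta$-Lipschitz on $[0,\infty)$, so
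$$P_a\Psi(L_j)-\Psi(L_j)\le\Psi'(L_j)(P_aL_j-L_j+C\delta).$$
Let $x\ne0$ and take $\delta$ small. A term with $L_j\ge(1-\epsilon)L$ contributes at most $-\epsilon\Psi'(L_j)/2$, and one of these terms has $L_j=L$. Every other term contributes at most
$$C\Psi'((1-\epsilon)L)\le C\Psi'(L)e^{-\epsilon\min\{\delta L,k\}/2}.$$
Hence $HG-G\le-\epsilon\Psi'(L)/4$ when $k\ge C$ and $|x|\ge C$. On the remaining states, $HG$ and $V_{k,\epsilon\delta}$ are bounded. Therefore, for $k\ge C$,
$$G-\alpha HG\ge G-HG\ge\eta V_{k,\epsilon\delta}-C$$
everywhere. With these constants, $U=(\gamma G+C)/\eta$ satisfies Definition 4.1. □

**Proof of Lemma 5.3:** We never use overtime. Each $Ne_2$ can be reached with positive probability, so we may assume that $N$ is large. The hypotheses imply $\mu_1>\mu_2>\lambda$. Below, $o(n)$ is meant in probability, uniformly over the initial states considered. Over $O(n)$ steps, the change in any linear form differs from its accumulated drift by $o(n)$, because the difference is a martingale with bounded increments.

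The two workloads are
$$Y_{\rm I}=x_1/\mu_1+(x_3+x_4)/\mu_2,\qquad Y_{\rm II}=x_3/\mu_1+(x_1+x_2)/\mu_2 .$$
Each has drift $\rho-1$ when its server is busy and $\rho$ otherwise.

If queues 1 and 2 have priority, $(x_1,x_2)$ is a Markov chain. If queues 1 and 3 have priority, $(x_1,x_3,x_4)$ is a Markov chain. These chains satisfy the drift hypothesis of Lemma 5.2, with the forms $\{x_1+x_2,\,2x_1\}$ and $\{Y_{\rm I},\,2x_3/\mu_2\}$ respectively. For large $p$, the function $(L_1^p+L_2^p)^{1/p}$ then has drift at most $-\eta$ outside a finite set. By Foster's criterion, each chain empties in expected time at most $C$ times one plus its number of jobs.

*Filling the network.* Start with $n$ jobs, all on route $1\to2$. Give this route priority until the time $T$ at which it empties. Before queue 1 first empties, $x_2$ has drift at least $\mu_1-\mu_2>0$, so it vanishes only during the first $o(n)$ steps. Afterwards $x_1$ stays $o(n)$, so the route empties within $o(n)$ steps of the next time that $x_2=0$.

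Thus queue 2 is empty for only $o(n)$ steps before $T$. It follows that $T=n/(\mu_2-\lambda)+o(n)$ and that only $o(n)$ jobs are served at queue 3. At time $T$, the other route therefore holds $rn+o(n)$ jobs, where $r=\lambda/(\mu_2-\lambda)>1$.

Fix $1<r_1<r<r_2$. For all $n$ at least some $n_0$, with probability at least $1/2$, this procedure takes at most $Cn$ steps and leaves between $r_1n$ and $r_2n$ jobs, all on the other route. Begin with $n_0$ arrivals to queue 1 and repeat the procedure $O(\log N)$ times, alternating routes. With probability at least $N^{-C}$, within $CN$ steps we reach a state with $n$ jobs, all on route $1\to2$, where
$$3N/(1-\mu_2/\mu_1)\le n\le CN .$$

*Hitting the target.* Now give priority to queues 1 and 3. Initially $Y_{\rm I}\le n/\mu_1$, so server I becomes idle within $n/(\mu_1(1-\rho))+o(n)$ steps. At that time $x_3=o(n)$, and $(x_1,x_3,x_4)$ reaches zero within a further $o(n)$ steps. Meanwhile $Y_{\rm II}$ has fallen from $n/\mu_2$ by at most $n/\mu_1+o(n)$. With probability tending to one, the state is then $je_2$ for some $2N\le j\le CN$.

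Observe $x_2$ at the successive returns of $(x_1,x_3,x_4)$ to zero. Until queue 2 empties, these observations coincide with a random walk with integrable increments. Its mean is negative, because the long-run drift of $x_2$ per step is $-\mu_2(1-\rho)$. Its descending ladder heights have finite mean, so its overshoots are tight by the renewal theorem. Hence, for some constant $C_0$, it visits $[N,N+C_0]$ within $CN$ steps of the network with probability at least $3/4$.

The longest of these $O(N)$ excursions has length $o(N)$, so with probability tending to one queue 2 does not empty before that visit. At most $C_0$ consecutive departures from queue 2 then lead to $Ne_2$. □
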